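\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}

\title[Infinitesimal freeness and entry permutations]{Entry permutations of Gaussian random matrices: an exact criterion for infinitesimal freeness and the Poisson correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give necessary and sufficient conditions on deterministic entry permutations for the permuted copies of a GUE matrix to be asymptotically infinitesimally free circular or semicircular elements with zero infinitesimal distribution. We also compute all infinitesimal cumulants, when they exist, if the first order limit is such a free family. For independent uniform permutations we find the almost sure $N^{-2}$ term of every moment. Its random part is asymptotically a combination of Poisson variables, and the known error $o(1/N)$ improves to the optimal $O(\log N/(N^2\log\log N))$. Finally, uniformly permuted copies of a Wigner matrix with finite moments and real pseudo-variance are asymptotically infinitesimally free exactly when the pseudo-variance vanishes.
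\end{abstract}

\maketitle

\section{Introduction}

Since Voiculescu's work \cite{V}, freeness has been used to describe the limits of expected normalized traces of polynomials in large random matrices. Infinitesimal freeness \cite{BS,FN} is a rule for the next term, that is, for the functional $\varphi'$ in
\[
\frac1N\E\Tr P(A_N,B_N)=\varphi(P)+\frac1N\varphi'(P)+o\Big(\frac1N\Big).
\]
It is much more sensitive than freeness. For example, it fails for independent GOE matrices \cite{M}. Independent orthogonally invariant ensembles and independent Wigner matrices obey a real version of it instead \cite{CM,GM}.

Freeness can also be produced from a single matrix. For a permutation $\sigma$ of $[N]^2$, let $A^\sigma$ be the matrix with entries $[A^\sigma]_{ij}=[A]_{\sigma(i,j)}$. Popa \cite{P} gave sufficient conditions for permuted copies of a GUE matrix $G$ to be asymptotically free. First order results for Haar unitary and Wigner matrices followed in \cite{MPS} and \cite{A}.

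The closest work to ours is that of Popa, Szpojankowski and Tseng \cite{PST}. Their main result \cite[Theorem 4.1]{PST} concerns independent uniform $\sigma$ and $\tau$. It states that, almost surely, $G,G^\sigma,G^\tau$ are asymptotically infinitesimally free, and that the last two are circular with zero infinitesimal distribution. They also computed the infinitesimal cumulants of $G$ and its transpose. Gurrola-Viramontes and Mingo \cite{GM} have recently treated independent Wigner matrices and their transposes. To our knowledge, no criterion at the infinitesimal level was available for general permutations.

We prove the following.
\begin{itemize}
\item For an arbitrary finite family of deterministic permutations, the conclusion of \cite[Theorem 4.1]{PST} is equivalent to three explicit conditions on the covariances of the permuted matrices. If we assume only that the first order limit is a free circular and semicircular family, we decide whether the infinitesimal distribution exists and compute its cumulants (Theorem \ref{thm:det}).
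\item One of the three conditions involves moments of all orders. It cannot be truncated, even for a single permutation (Proposition \ref{prop:long}).
\item For independent uniform permutations we obtain the almost sure expansion up to $o(N^{-2})$. The $N^{-2}$ coefficient is in general random, and is asymptotically an affine function of Poisson variables. The error $o(1/N)$ of \cite{PST} becomes $O(\log N/(N^2\log\log N))$. This order is attained when the permutations for different $N$ are independent (Theorem \ref{thm:unif}).
\item For independent uniform permutations of a Wigner matrix with finite moments and real pseudo-variance, we compute the almost sure infinitesimal distribution. Infinitesimal freeness holds if and only if the pseudo-variance is zero (Theorem \ref{thm:wig}).
\end{itemize}

The first result rests on a classification of the terms in Wick's formula. Popa \cite{P} showed that a crossing pairing contributes at most $1$ to the expected unnormalized trace. We show that, whatever the permutations, it contributes at most $1/N$ unless its crossing part pairs antipodal points. Antipodal pairings already appear for the GOE in \cite{M} and for the transpose in \cite{PST}. To estimate the terms we write a sum over a graph as a product of operators, an idea used by Mingo and Speicher \cite{MS}. A different use of covariance norms to control crossings is found in \cite{BBH}.

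Section 2 fixes the notation. Section 3 treats deterministic permutations, Section 4 uniform permutations, and Section 5 Wigner matrices. The proofs do not use the results of \cite{PST}.

\section{Preliminaries}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the unnormalized Hilbert--Schmidt norm. The symbol $\E$ denotes expectation over the matrix entries only, while $\mathbf P$ and $\mathbf E$ refer to random permutations. Dependence on $N$ is usually suppressed.

\subsection{Infinitesimal cumulants}

Let $I$ be a finite set of letters with an involution $\alpha\mapsto\alpha^*$. Its orbits are called \emph{colours}. A word $w=\alpha_1\cdots\alpha_m$ is \emph{mixed} if it contains two different colours. A pair $\{p,q\}\subseteq[m]$ is \emph{matched} if $\alpha_q=\alpha_p^*$. It is \emph{adjacent} if $p$ and $q$ are consecutive modulo $m$.

Let $\varphi(w)$ be the number of non-crossing pairings of $[m]$ all of whose pairs are matched, with $\varphi(\emptyset)=1$. This is the distribution of a free family with one standard semicircular element for each letter $\alpha=\alpha^*$ and one standard circular element for each other colour.

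Consider $N\times N$ random matrices $X_\alpha$ with $X_\alpha^*=X_{\alpha^*}$, and put $X_w=X_{\alpha_1}\cdots X_{\alpha_m}$. Suppose that $N^{-1}\E\Tr X_w\to\varphi(w)$ for all $w$. The family has an \emph{asymptotic infinitesimal distribution} if all the limits
\[
\varphi'(w)=\lim_{N\to\infty}\big(\E\Tr X_w-N\varphi(w)\big)
\]
exist.

The \emph{gaps} of a nonempty set $B\subseteq[m]$ are the $|B|$ cyclic intervals, possibly empty, between cyclically consecutive elements of $B$. Put $n_w(B)=\prod_J\varphi(w|_J)$, where $J$ runs over the gaps. The only nonzero free cumulants of $\varphi$ are those of matched pairs. Hence the formula defining the infinitesimal cumulants $\kappa'$ in \cite{FN} becomes
\begin{equation}\label{eq:mc}
\varphi'(w)=\sum_{\emptyset\ne B\subseteq[m]}n_w(B)\,\kappa'(w|_B).
\end{equation}
This system is triangular, since $n_w([m])=1$. By \cite{FN}, infinitesimal freeness is equivalent to the vanishing of all mixed free and infinitesimal cumulants. So the algebras generated by the different colours are infinitesimally free if and only if $\kappa'(w)=0$ for every mixed $w$.

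\subsection{Permuted Gaussian matrices}

Let $\top(i,j)=(j,i)$. Let $G=(g_e)_{e\in[N]^2}$ be a GUE matrix, that is, a centred Hermitian Gaussian matrix with $\E g_eg_f=N^{-1}\mathbf 1\{f=\top e\}$. Let $\sigma_\alpha$, $\alpha\in I$, be permutations of $[N]^2$ with $\sigma_{\alpha^*}=\top\sigma_\alpha\top$, and put $X_\alpha=G^{\sigma_\alpha}$. Then $X_\alpha^*=X_{\alpha^*}$. Any finite family of permuted matrices has this form once the adjoints are added.

The covariance tensor is
\[
C_{\alpha\beta}(i,j,i',j')=\E\,[X_\alpha]_{ij}[X_\beta]_{i'j'}
=\frac1N\mathbf 1\{\sigma_\beta(i',j')=\top\sigma_\alpha(i,j)\}.
\]
For $\beta=\alpha^*$ the condition reads $(i',j')=(j,i)$. We set
\[
M_{\alpha\beta}=\E\,X_\alpha X_\beta,\qquad
T_{\alpha\beta}=\E\,X_\alpha\otimes X_\beta,\qquad
T=\sum_{\alpha,\beta\in I}T_{\alpha\beta},
\]
and write $F$ for the operator $u\otimes v\mapsto v\otimes u$. Note that $M_{\alpha\alpha^*}=\Id$ and $T_{\alpha\alpha^*}=F/N$.

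By Wick's formula, $\E\Tr X_w$ is the sum over all pairings $\pi$ of $[m]$ of
\[
W_w(\pi)=\sum_{i_1,\dots,i_m}\ \prod_{\{p,q\}\in\pi}C_{\alpha_p\alpha_q}(i_p,i_{p+1},i_q,i_{q+1})\ \ge0,\qquad i_{m+1}=i_1.
\]
For $m=2k$, the \emph{antipodal pairing} $\mu_k=\{\{p,p+k\}:p\in[k]\}$ gives
\begin{equation}\label{eq:mu}
W_w(\mu_k)=\Tr\big(T_{\alpha_1\alpha_{k+1}}T_{\alpha_2\alpha_{k+2}}\cdots T_{\alpha_k\alpha_{2k}}F\big).
\end{equation}
The sum of \eqref{eq:mu} over all words of length $2k$ is $\Tr(T^kF)$.

Call a pairing \emph{reduced} if it has no adjacent matched pair. Let $\Lambda_N(w)$ be the sum of $W_w(\pi)$ over the reduced pairings. The deletion of matched pairs, used in \cite{P,PST}, leads to an exact analogue of \eqref{eq:mc}.

\begin{lemma}\label{lem:red}
For every word $w$ and every $N$,
\[
\E\Tr X_w-N\varphi(w)=\sum_{\emptyset\ne B\subseteq[m]}n_w(B)\,\Lambda_N(w|_B).
\]
\end{lemma}

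\begin{proof}
Give the empty pairing the value $N$. Since $M_{\alpha\alpha^*}=\Id$, deleting an adjacent matched pair does not change $W$. Two available deletions commute, so the result of deleting for as long as possible does not depend on the order.

The result is empty exactly for the pairings counted by $\varphi(w)$. Otherwise it is a reduced pairing of a nonempty set $B$. The pairings that lead to a given reduced pairing of $B$ are obtained by filling each gap with a matched non-crossing pairing. There are $n_w(B)$ ways to do this.
\end{proof}

\subsection{A concentration inequality}

We use the following form of McDiarmid's inequality for permutations \cite{McD}.

\begin{lemma}\label{lem:mcd}
Let $h\ge0$ be a function of finitely many independent uniform permutations, with $\mathbf Eh\ge1$. Assume that exchanging two values of a permutation changes $h$ by at most $a$. Assume also that whenever $h=s$, some set of at most $bs$ values of the permutations forces $h\ge s$. Then there is $C=C(a,b)$ such that
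\[
\mathbf P\big(|h-\mathbf Eh|>x+C\sqrt{\mathbf Eh}\big)\le4\exp\big(-x^2/(C\,\mathbf Eh)\big),\qquad0\le x\le\mathbf Eh.
\]
\end{lemma}

In particular, if $a,b$ are fixed and $\mathbf Eh_N\ge N/2$ for large $N$, the Borel--Cantelli lemma gives $h_N/\mathbf Eh_N\to1$ almost surely.

\section{Infinitesimal freeness for arbitrary entry permutations}

In this section the sequences $\sigma_\alpha=\sigma_{\alpha,N}$ are deterministic and arbitrary. Put
\[
\gamma_N=\max_{\beta\ne\alpha^*}\Tr M_{\alpha\beta},\qquad
\delta_N=\max_{\beta\ne\alpha^*}\|M_{\alpha\beta}\|_2^2,
\]
where an empty maximum is $0$. For a word of length $2k$, let
\begin{equation}\label{eq:K}
K_N(w)=\sum_{\substack{\pi\text{ reduced and}\\ \text{non-crossing}}}W_w(\pi)
+\mathbf 1_{k\ge2}\Tr\big(T_{\alpha_1\alpha_{k+1}}\cdots T_{\alpha_k\alpha_{2k}}F\big).
\end{equation}
For words of odd length let $K_N(w)=0$. Our main result is the following.

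\begin{thm}\label{thm:det}
\begin{enumerate}
\item[(i)] The family $(X_\alpha)$ converges to $\varphi$ and is asymptotically infinitesimally free with zero infinitesimal distribution, that is, $\E\Tr X_w=N\varphi(w)+o(1)$ for all $w$, if and only if
\[
\mathrm{(a)}\ \gamma_N\to0,\qquad
\mathrm{(b)}\ \delta_N\to0,\qquad
\mathrm{(c)}\ \Tr(T^kF)\to0\ \text{ for every }k\ge2.
\]
Moreover, for all permutations, all $N$ and all words of length $m$,
\begin{equation}\label{eq:rate}
0\le\E\Tr X_w-N\varphi(w)\le C_m\Big(\frac1N+\gamma_N+\delta_N+\max_{2\le k\le m/2}\Tr(T^kF)\Big),
\end{equation}
where $C_m$ depends only on $m$.
\item[(ii)] Assume only that $N^{-1}\E\Tr X_w\to\varphi(w)$ for all $w$. Then the asymptotic infinitesimal distribution exists if and only if every $K_N(w)$ converges. In that case
\[
\kappa'(w)=\lim_{N\to\infty}K_N(w),
\]
and infinitesimal freeness holds if and only if $K_N(w)\to0$ for all mixed $w$. Under {\rm(b)}, the sum in \eqref{eq:K} tends to $0$ for $k\ge2$.
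\end{enumerate}
\end{thm}

The proof uses three lemmas. A \emph{flattening} of a tensor is the matrix obtained by using some of its indices for the rows and the others for the columns.

\begin{lemma}\label{lem:flat}
\begin{enumerate}
\item[(i)] Consider a loopless multigraph with ordered vertices $v_1,\dots,v_k$. Attach to each vertex a tensor with one index for each incident edge. Let $A_s$ be the flattening at $v_s$ that separates the edges to earlier vertices from the edges to later vertices. Then the sum, over all indices, of the product of the tensors has modulus at most $\prod_s\|A_s\|$.
\item[(ii)] We have $\|C_{\alpha\beta}\|_2=1$, so every flattening of $C_{\alpha\beta}$ has norm at most $1$. The flattening that separates $(i,j)$ from $(i',j')$ has norm $N^{-1}$. A flattening that separates one index from the other three has norm $N^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
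(i) Let $H_s$ be the tensor product of the index spaces of the edges joining $\{v_1,\dots,v_s\}$ to its complement. Thus $H_0=H_k=\mathbb C$. Up to reordering the factors, $A_s\otimes\Id$ maps $H_{s-1}$ to $H_s$. The sum is the composition of these maps.

(ii) The flattening that separates $(i,j)$ from $(i',j')$ is $N^{-1}$ times a permutation matrix. This gives its norm and the Hilbert--Schmidt norm. On the support of $C_{\alpha\beta}$, any three indices determine the fourth, and each value of a given index occurs $N$ times. So when a single index labels the rows, the rows have disjoint supports and Euclidean norm $N^{-1/2}$.
\end{proof}

Suppose that a pairing $\pi$ restricts to a non-crossing pairing of a cyclic interval $J\ne[m]$. Sum the factors belonging to $J$ over the indices interior to $J$. The result is a matrix $A_J$, indexed by the two boundary indices. We put $A_\emptyset=\Id$.

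\begin{lemma}\label{lem:gap}
We have $\|A_J\|\le1$. If $\pi$ is reduced and $J\ne\emptyset$, then $\|A_J\|_2\le\sqrt{\delta_N}$.
\end{lemma}

\begin{proof}
The matrix $A_J$ is built from $\Id$ by products and by the maps $\eta_{\alpha\beta}(A)=\E\,X_\alpha AX_\beta$. For unit vectors $u,v$, the Cauchy--Schwarz inequality gives
\[
|\langle\eta_{\alpha\beta}(A)v,u\rangle|\le\|A\|\big(\E|X_\alpha^*u|^2\big)^{1/2}\big(\E|X_\beta v|^2\big)^{1/2}=\|A\|.
\]
This proves the first claim.

A nonempty $J$ contains a pair of consecutive points, which is unmatched when $\pi$ is reduced. So the expression for $A_J$ contains an innermost factor $M_{\alpha\beta}$ with $\beta\ne\alpha^*$. Multiplication by a contraction does not increase $\|\cdot\|_2$. Neither do the maps $\eta$, because they are flattenings of the covariance tensors.
\end{proof}

\begin{lemma}\label{lem:class}
Let $\pi$ be a reduced pairing of $[m]$, with $m\ge4$.
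\begin{enumerate}
\item[(i)] If $\pi$ is non-crossing, then $W_w(\pi)\le\delta_N$.
\item[(ii)] If $\pi$ is crossing and $\pi\ne\mu_{m/2}$, then $W_w(\pi)\le\max\{N^{-1},\sqrt{\delta_N/N}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $J$ be an adjacent pair of $\pi$ and let $J'$ be its complement. Then $W_w(\pi)=\Tr(A_JA_{J'})\le\delta_N$ by Lemma \ref{lem:gap}.

(ii) Delete adjacent pairs, matched or not, for as long as possible. A pair that crosses another is never deleted. We are left with a pairing $\pi_0$ of a set $B$ of $2k\ge4$ points, without adjacent pairs. Each gap $J$ of $B$ is paired without crossings.

Form a multigraph whose vertices are the pairs of $\pi_0$ and whose edges are the $2k$ gaps. Each gap joins the pairs containing its two neighbouring points of $B$. This graph is connected, loopless and $4$-regular. The number $W_w(\pi)$ is obtained by placing a covariance tensor at each vertex and the matrix $A_J$ on each edge $J$.

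Absorb each $A_J$ into the tensor at one end of $J$. Since $\|A_J\|\le1$, no flattening norm increases. We apply Lemma \ref{lem:flat} in three cases.

\emph{Case 1: two vertices are joined by an odd number of edges.} Put them first in the order. The second vertex then has an odd number of edges to earlier vertices. These numbers add up to $2k$ over all vertices, so another vertex also has an odd number. Both vertices contribute a factor $N^{-1/2}$, and $W_w(\pi)\le N^{-1}$.

Outside Case 1, all edge multiplicities are even. If $k=2$, then $\pi_0$ is antipodal, because it has no adjacent pair. If $k\ge3$, the graph is a $k$-cycle with every edge doubled. Reading the points of $B$ in cyclic order then gives a closed walk of length $2k$ on this cycle.

\emph{Case 2: $k\ge3$ and the walk reverses its direction at a point $p\in B$.} Let $v$ be the pair containing $p$. The two gaps next to $p$ lead to the same neighbour $u$ of $v$, and the other two edges at $v$ lead to the other neighbour. Begin the order with $u,v$. The flattening at $v$ separates $(i,j)$ from $(i',j')$, so $W_w(\pi)\le N^{-1}$.

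\emph{Case 3: $k=2$, or the walk never reverses.} A walk that never reverses goes twice round the cycle, so in either case $\pi_0$ is antipodal. Since $\pi\ne\mu_{m/2}$, some gap $J$ is nonempty. By Lemmas \ref{lem:flat}(ii) and \ref{lem:gap}, the tensor that absorbs $A_J$ has Hilbert--Schmidt norm at most $N^{-1/2}\|A_J\|_2\le\sqrt{\delta_N/N}$. All other factors are at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
For $k\ge2$ the pairing $\mu_k$ is reduced and crossing. Hence \eqref{eq:mu} and Lemma \ref{lem:class}(ii) give
\begin{equation}\label{eq:LK}
0\le\Lambda_N(w)-K_N(w)\le(m-1)!!\,\max\{N^{-1},\sqrt{\delta_N/N}\}.
\end{equation}
For words of length two we have $K_N(w)\le\gamma_N$. Inequality \eqref{eq:rate} now follows from Lemmas \ref{lem:red} and \ref{lem:class}(i), together with $2\sqrt{\delta_N/N}\le\delta_N+N^{-1}$. Thus (a)--(c) are sufficient in (i).

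Conversely, Lemma \ref{lem:red} and positivity show that every reduced $\pi$ satisfies
\begin{equation}\label{eq:pos}
0\le W_w(\pi)\le\E\Tr X_w-N\varphi(w).
\end{equation}
For $\beta\ne\alpha^*$, the quantities
\[
\Tr M_{\alpha\beta}=W_{\alpha\beta}(\{\{1,2\}\}),\qquad
\|M_{\alpha\beta}\|_2^2=W_{\alpha\beta\beta^*\alpha^*}(\{\{1,2\},\{3,4\}\})
\]
are values of reduced pairings. For $k\ge2$, $\Tr(T^kF)$ is a finite sum of such values. So (a)--(c) are necessary.

Under the hypothesis of (ii), \eqref{eq:pos} gives $\delta_N=o(N)$. Then $\Lambda_N(w)-K_N(w)\to0$ by \eqref{eq:LK}. The system in Lemma \ref{lem:red} is triangular, with the same coefficients as \eqref{eq:mc}. Therefore $\varphi'$ exists if and only if all the $\Lambda_N(w)$ converge, and their limits are then the $\kappa'(w)$. The last assertion is Lemma \ref{lem:class}(i).
\end{proof}

\begin{remark}
(1) We have $\Tr(T^kF)\le\|T\|^{k-2}\|T\|_2^2$ and $\|T\|_2\le|I|^2$. So if $\|T\|\to0$, condition (c) only needs to be checked for $k=2$.

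(2) For $X_0=G$ and $X_1=G^\top$ we have $M_{01}=M_{10}=\Id/N$. Also $T_{01}=T_{10}$ is the projection onto the span of $\sum_ie_i\otimes e_i$. Theorem \ref{thm:det}(ii) gives $\kappa'(\alpha_1\cdots\alpha_{2k})=\mathbf 1\{\alpha_p\ne\alpha_{p+k}\text{ for all }p\in[k]\}$. This is \cite[Theorem 5.1]{PST}.

(3) Let $I=\{-r,\dots,r\}$, $\alpha^*=-\alpha$, and $\sigma_\alpha(i,j)=(i+\alpha,j-\alpha)$ modulo $N>2r$. Then $NT_{\alpha\beta}$ is the matrix of the permutation $(i,i')\mapsto(i'+\alpha+\beta,\,i+\alpha+\beta)$. It follows that $\gamma_N=\delta_N=0$ and $\Tr(T^kF)=O(1/N)$ for $k\ge2$. These explicit permutations therefore satisfy $N^{-1}\E\Tr X_w=\varphi(w)+O(N^{-2})$.
\end{remark}

Conditions (a) and (b) come from moments of order at most four. In contrast, the first obstruction in (c) can have arbitrarily high order.

\begin{prop}\label{prop:long}
Let $\ell\ge3$ be odd and let $N\to\infty$ through multiples of $\ell$. There are permutations $\sigma_N$ such that $\E\Tr X_w=N\varphi(w)+O(1/N)$ for every word of length less than $2\ell$ in $X_0=G$, $X_1=G^{\sigma_N}$ and $X_{1^*}$, but $G$ and $G^{\sigma_N}$ are not asymptotically infinitesimally free.
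\end{prop}

\begin{proof}
Write $N=\ell n$ with $n$ large, and identify $[N]$ with $\mathbb Z_\ell\times\mathbb Z_n$. Put
\begin{equation}\label{eq:flip}
\sigma\big((p,x),(q,y)\big)=\big((q,y+a_{pq}),(p,x+b_{pq})\big).
\end{equation}
Here $a_{p,p+1}=-1$ and $b_{p,p+1}=1$. The remaining $a_{pq}$ and $b_{pq}$ are fixed, pairwise distinct integers larger than $1$.

The support of $C_{01}$ consists of the indices
\[
i=(p,x+b_{pq}),\quad j=(q,y+a_{pq}),\quad i'=(p,x),\quad j'=(q,y).
\]
The support of $C_{11}$ consists of the indices
\[
i=(p,x),\quad j=(q,y),\quad i'=(q,y+a_{pq}-b_{qp}),\quad j'=(p,x+b_{pq}-a_{qp}).
\]
Since $a_{pq}\ne b_{qp}$, we have $M_{11}=0$. Since $a_{pp}+b_{pp}\ne0$, the matrices $NM_{01}$ and $NM_{10}$ are permutation matrices with zero trace. The other unmatched $M_{\alpha\beta}$ are adjoints of these. Hence $\gamma_N=0$ and $\delta_N=1/N$. As $\Tr(T^kF)$ is bounded for $k\ge2$, \eqref{eq:rate} shows that the family converges to $\varphi$.

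The vectors $u_{p,a}=n^{-1/2}\sum_xe_{(p,x+a)}\otimes e_{(p,x)}$ are orthonormal, and
\[
Fu_{p,a}=u_{p,-a},\qquad T_{01}=\frac1\ell\sum_{p,q}u_{p,b_{pq}}u_{q,a_{pq}}^*.
\]
Let $S=T_{01}+T_{01}^*+F(T_{01}+T_{01}^*)F$. This is the sum of the four $T_{\alpha\beta}$ whose letters have different colours. Then $\ell S$ is the adjacency operator of the graph with edges
\[
\{(p,\epsilon b_{pq}),(q,\epsilon a_{pq})\},\qquad p,q\in\mathbb Z_\ell,\quad\epsilon=\pm1.
\]
Because $\ell$ is odd, the edges with $q=p+1$ form a cycle of length $2\ell$, on which $F$ acts as the antipodal map. Every other edge is isolated, and $F$ maps it to a different edge. Counting walks from a vertex to its image under $F$ gives
\[
\Tr(S^kF)=0\quad(1\le k<\ell),\qquad\Tr(S^\ell F)=4\ell^{1-\ell}.
\]

The remainder $R=T-S$ is $N^{-1}$ times a sum of five permutation matrices. Their permutations, like that of $F$, have the form \eqref{eq:flip} with other constants. A product of three such permutations again has this form, so it has at most $N$ fixed points. Thus $\Tr(R^2F)=O(1/N)$. For $k\ge3$ we have $\Tr(R^kF)=O(N^{2-k})$. Products containing both $R$ and $S$ contribute $O(1/N)$, since $S$ has bounded rank and norm.

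Consequently $\Tr(T^kF)=\Tr(S^kF)+O(1/N)$ for $k\ge2$, and the first claim follows from \eqref{eq:rate}. Finally, $\Tr(S^\ell F)$ is a sum of terms \eqref{eq:mu} for mixed words. So some mixed $K_N(w)$ does not tend to zero, and Theorem \ref{thm:det}(ii) gives the second claim.
\end{proof}

\section{Uniform permutations have a Poisson second correction}

From now on $I=\{0,1,1^*,\dots,r,r^*\}$ with $r\ge1$ and $0^*=0$. The permutation $\sigma_0$ is the identity, and $\sigma_1,\dots,\sigma_r$ are independent uniform permutations of $[N]^2$, independent of the matrix entries. The dependence between different $N$ is arbitrary unless specified. For $\beta\ne\alpha^*$ put
\[
\xi_{\alpha\beta}=N\Tr M_{\alpha\beta}=\#\{e\in[N]^2:\sigma_\alpha(e)=\sigma_{\beta^*}(e)\}.
\]
Since $\xi_{\alpha\beta}=\xi_{\beta\alpha}=\xi_{\alpha^*\beta^*}$, each of these variables equals one of
\begin{equation}\label{eq:list}
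\xi_{0t},\ \xi_{tt}\quad(1\le t\le r),\qquad\xi_{st},\ \xi_{st^*}\quad(1\le s<t\le r).
\end{equation}

\begin{thm}\label{thm:unif}
\begin{enumerate}
\item[(i)] There are deterministic integers $b(w)\ge0$ such that, almost surely, for every word $w$,
\[
\frac1N\E\Tr X_w=\varphi(w)+\frac1{N^2}\Big(b(w)+\sum_{\substack{p<q\\ \alpha_q\ne\alpha_p^*}}n_w(\{p,q\})\,\xi_{\alpha_p\alpha_q}\Big)+o(N^{-2}).
\]
\item[(ii)] The variables \eqref{eq:list} converge jointly in law to independent variables. The limits of $\xi_{0t}$, $\xi_{st}$ and $\xi_{st^*}$ are Poisson with mean $1$. The limit of $\xi_{tt}$ is $P+2P'$, where $P$ and $P'$ are independent Poisson variables with means $1$ and $1/2$.
\item[(iii)] Almost surely, for every word $w$,
\[
\frac1N\E\Tr X_w=\varphi(w)+O\Big(\frac{\log N}{N^2\log\log N}\Big).
\]
If the permutations for different $N$ are independent, then almost surely
\[
\limsup_{N\to\infty}\frac{N^2\log\log N}{\log N}\cdot\frac1N\E\Tr(GG^{\sigma_1})=1.
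\]
\end{enumerate}
\end{thm}

We first encode index sequences by graphs. Fix a word of length $m$ and a partition $\rho$ of $[m]$. The blocks of $\rho$ are the vertices of a graph $\Gamma$. \emph{Step} $p$ goes from the block $u$ of $p$ to the block $v$ of $p+1$, modulo $m$. It uses the edge
\[
(t,u,v)\ \text{ if }\alpha_p=t,\qquad(t,v,u)\ \text{ if }\alpha_p=t^*,\qquad(0,\{u,v\})\ \text{ if }\alpha_p=0,
\]
where $1\le t\le r$. The edges of $\Gamma$ are the distinct edges used, and the \emph{multiplicity} of an edge is the number of steps using it. We regard $\Gamma$ as a connected undirected multigraph, possibly with loops. Two steps along the same non-loop edge have equal letters if they go in the same direction, and adjoint letters otherwise.

Index sequences with kernel $\rho$ correspond to injections $\iota$ of the vertex set into $[N]$. Such an injection sends the edge $(t,u,v)$ to the \emph{position} $(\iota u,\iota v)$ of $\sigma_t$. The \emph{label} of this edge is $\sigma_t(\iota u,\iota v)$, read as an unordered pair. The label of $(0,\{u,v\})$ is $\{\iota u,\iota v\}$. Thus the label records which matrix entry is used, up to conjugation. Distinct edges of colour $0$ have distinct labels.

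A \emph{pattern} consists of the following data:
\begin{itemize}
\item the partition $\rho$;
\item a partition of the edges of $\Gamma$ into \emph{classes}, each having total multiplicity at least $2$ and at most one edge of colour $0$;
\item a set of \emph{marked} classes, none of which contains an edge of colour $0$.
\end{itemize}
Let $Z$ be $N^{-m/2}$ times the number of injections for which the labels are constant on each class and diagonal on each marked class.

Write $V,L,Q,d$ for the numbers of vertices, edges, classes and marked classes, and put $c=L-Q$. Then $Q\le m/2$. We set
\begin{equation}\label{eq:chi}
\chi=V-2c-d-\frac m2=(V-L)-\Big(\frac m2-Q\Big)-c-d.
\end{equation}
If $\Gamma$ is a tree, each edge is traversed equally often in the two directions. In that case $m$ is even, $L\le m/2$, and
\begin{equation}\label{eq:tree}
\chi=1-\Big(\frac m2-L\Big)-2c-d.
\end{equation}
A \emph{simple leaf} is a pendant edge of multiplicity $2$ that forms a class by itself.

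\begin{lemma}\label{lem:count}
For every pattern and every $\varepsilon>0$, almost surely $Z=O(N^{\max(\chi,-1)+\varepsilon})$. If $m\ge4$ is even and the pattern has no simple leaf, then almost surely $Z=O(N^{\max(\chi,-2)+\varepsilon})$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the relevant maximum. By Markov's inequality and the Borel--Cantelli lemma, it suffices to prove $\mathbf EZ^n\le C_nN^\lambda\,\mathbf EZ^{n-1}$ for every $n\ge1$ and all large $N$.

Expand $Z^n$ as a sum over $n$ injections. Fix the first $n-1$ injections, and condition on the values of the permutations at the positions they use. These $O(1)$ positions are called \emph{exposed}. We bound the conditional expectation of the last factor $Z$. Sort its injections $\iota$ by the set $U$ of edges of nonzero colour that $\iota$ sends to exposed positions.

Suppose first that $U=\emptyset$. Reveal the labels class by class, starting each class with its edge of colour $0$ if it has one. Each of the $c$ edges that are not first in their class needs a prescribed label, which has conditional probability $O(N^{-2})$. The first edge of a marked class needs a diagonal label, which has conditional probability $O(N^{-1})$. There are at most $N^V$ injections, so the contribution is $O(N^\chi)$.

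Suppose next that $U\ne\emptyset$. The labels of the classes that meet $U$ are determined by exposed values. Let $U'$ consist of $U$ and the edges of colour $0$ in these classes. For a contributing injection, the endpoints of the edges of $U'$ have only $O(1)$ possible images.

Let $V'$ be the number of other vertices, and let $Q'$ be the number of classes disjoint from $U$. Revealing the labels as before, we find that $c'=L-|U'|-Q'\ge0$ unexposed positions need prescribed labels. The contribution is therefore $O(N^{\chi'})$, where $\chi'=V'-2c'-m/2$.

Collapse all endpoints of $U'$ to one vertex and delete $U'$. The resulting graph is connected, so $V'\le L-|U'|=Q'+c'$. Hence
\[
\chi'\le Q'-c'-\frac m2\le Q-1-\frac m2\le-1.
\]
This proves the first claim.

If $\chi'=-1$, then $c'=0$, $Q=m/2$ and $V'=Q'=m/2-1$. The edges outside $U'$ then have multiplicity $2$, form classes by themselves, and form a tree after the collapse. For $m\ge4$ this tree has a leaf other than the collapsed vertex, so the pattern has a simple leaf. Since $\chi'$ is an integer for even $m$, the second claim follows.
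\end{proof}

\begin{lemma}\label{lem:limit}
If $\pi$ is a reduced pairing of $[2k]$ with $k\ge2$, then $NW_w(\pi)$ converges almost surely to a deterministic nonnegative integer.
\end{lemma}

\begin{proof}
If all pairs are matched, then $\pi$ is crossing. Its value is the usual GUE value $N^{1-2g}$, where $g\ge1$ is its genus. We may therefore assume that some pair is unmatched.

The number $N^kW_w(\pi)$ counts the index sequences that solve the equations
\begin{equation}\label{eq:sol}
\sigma_{\alpha_q}(i_q,i_{q+1})=\top\sigma_{\alpha_p}(i_p,i_{p+1}),\qquad\{p,q\}\in\pi.
\end{equation}
Sort the solutions by their kernel $\rho$. We only need the $\rho$ for which the two steps of every matched pair are opposite, and hence use the same edge.

Let the classes be generated by identifying the edges used by paired steps. In a solution the labels are constant on each class, so we may discard $\rho$ if a class contains two edges of colour $0$. Mark each class that consists of one edge and carries an unmatched pair. Such a pair has two equal letters of nonzero colour, and \eqref{eq:sol} forces its label to be diagonal.

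We obtain a pattern whose $Z$ bounds the contribution of $\rho$ to $W_w(\pi)$. It has $c+d\ge1$, because some pair is unmatched. It has no simple leaf, because the steps of a simple leaf would form an adjacent matched pair of $\pi$. By Lemma \ref{lem:count}, patterns with $\chi\le-2$ contribute $o(1/N)$ almost surely. It remains to consider $\chi\ge-1$.

\emph{The graph must be a tree.} Otherwise \eqref{eq:chi} forces $V=L$, $Q=k$ and $c+d=1$. Each class then carries exactly one pair, and exactly one pair is unmatched. A closed walk enters each vertex as often as it leaves it. So the two unmatched steps are either loops or opposite steps between two distinct vertices. In the second case they use different edges, since their letters are not adjoint.

In both cases the class of the unmatched pair contains a cycle. Since $V=L$, this is the only cycle of $\Gamma$, and the class consists of it. The remaining $k-1\ge1$ edges form trees attached to the cycle. One of them is a simple leaf, a contradiction.

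\emph{The contributing trees.} In a tree, a marked edge is traversed twice in one direction, so it has multiplicity at least $4$. Thus $k-L\ge d$, and \eqref{eq:tree} gives $\chi\le1-2(c+d)$. Only two possibilities remain.
\begin{itemize}
\item[(A)] $c=1$, $d=0$, $L=k$. All edges have multiplicity $2$, and the two steps on one edge are paired with the two steps on another.
\item[(B)] $c=0$, $d=1$, $L=k-1$. One edge carries the letters $t,t^*,t,t^*$, and its equal letters are paired.
\end{itemize}
In both cases the equations \eqref{eq:sol} for the two exceptional pairs are equivalent, since $\sigma_{\alpha^*}=\top\sigma_\alpha\top$. The other equations hold automatically.

Let $v$ be the number of endpoints of the exceptional edges. Let $h$ count the injections of these endpoints that satisfy the one remaining equation. The contribution of $\rho$ is $(1+O(1/N))N^{V-v-k}h$.

In case (A) we have $v\in\{3,4\}$. The equation has probability $N^{-2}$ if the two colours differ, and $(1-N^{-1})/(N^2-1)$ if they agree. So $\mathbf Eh\sim N^{v-2}$. In case (B) we have $v=2$ and $\mathbf Eh=N-1$.

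Each position takes part in at most two of the solutions counted by $h$, and each solution is certified by at most two values. Lemma \ref{lem:mcd} therefore gives $h\sim\mathbf Eh$ almost surely. Since $V=L+1$, the contribution of $\rho$ is $(1+o(1))/N$ in both cases. Thus $NW_w(\pi)$ converges to the number of partitions $\rho$ of type (A) or (B).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
(i) We have $\Lambda_N(\alpha\alpha^*)=0$, and $N\Lambda_N(\alpha\beta)=\xi_{\alpha\beta}$ for $\beta\ne\alpha^*$. Lemmas \ref{lem:red} and \ref{lem:limit} give the expansion, with
\[
b(w)=\sum_{|B|\ge4}n_w(B)\lim_{N\to\infty}N\Lambda_N(w|_B).
\]
There are countably many words, so one event of probability one serves for all of them.

(ii) Call the sets $\{e,\top e\}$ \emph{sites}. Write $\xi_{tt}=\zeta_t+2\zeta_t'$, where $\zeta_t$ and $\zeta_t'$ count the diagonal and the off-diagonal sites at which $\sigma_t(\top e)=\top\sigma_t(e)$. The variables $\xi_{0t}$, $\xi_{st}$ and $\xi_{st^*}$ count the events
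\[
\sigma_t(e)=e,\qquad\sigma_s(e)=\top\sigma_t(\top e),\qquad\sigma_s(e)=\sigma_t(e),
\]
respectively. In these three counts we discard the diagonal $e$, whose expected contribution is $1/N$. The means of the counts tend to $1$, except that $\mathbf E\zeta_t'\to1/2$.

A joint factorial moment is a sum of probabilities over tuples of distinct events. Suppose that the sites of the events are distinct. Reveal first the values involved in the events $\sigma_t(e)=e$, and then the other values one at a time. Each required value is still available with probability $1-O(1/N)$. So the joint probability is $1+O(1/N)$ times the product of the individual probabilities.

An off-diagonal site that carries at least two events costs a factor $O(N^{-4})$, and there are $O(N^2)$ such sites. A diagonal site that carries at least two events costs $O(N^{-2})$, and there are $N$ such sites. Tuples with a repeated site therefore contribute $o(1)$. Hence the joint factorial moments converge to those of independent Poisson variables, which proves (ii).

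(iii) The variables $\xi_{0t}$, $\xi_{st}$ and $\xi_{st^*}$ are numbers of fixed points of uniform permutations of $[N]^2$. For each of them, and for $\zeta_t$ and $\zeta_t'$, a union bound over $j$ events shows that the variable is at least $j$ with probability at most $1/j!$, provided that $j\le N^2/4$.

For $j=\lceil a\log N/\log\log N\rceil$ we have $j!=N^{a+o(1)}$. Taking $a>1$, the Borel--Cantelli lemma and (i) give the upper bounds.

Finally, $N\,\E\Tr(GG^{\sigma_1})=\xi_{01}$. The derangement formula gives $\mathbf P(\xi_{01}=j)\ge1/(3\,j!)$ for $j\le N^2-2$. Taking $a<1$, the second Borel--Cantelli lemma gives the lower bound.
\end{proof}

\section{Joint infinitesimal distribution of uniformly permuted Wigner matrices}

Let $Y$ be a Hermitian matrix whose entries on and above the diagonal are independent. Assume that $\sqrt N\,Y_{ij}$ has the law of $y$ for $i<j$, and that $\sqrt N\,Y_{ii}$ has the law of a real variable $y_0$. The variables $y$ and $y_0$ do not depend on $N$, are centred, and have moments of all orders. We assume that $\E|y|^2=1$ and that the \emph{pseudo-variance} $\theta=\E y^2$ is real. Put $Y_\alpha=Y^{\sigma_\alpha}$, with the permutations of Section 4.

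\begin{thm}\label{thm:wig}
Almost surely, $(Y_\alpha)$ converges to $\varphi$ and has an asymptotic infinitesimal distribution. Its cumulants are given by the first line that applies in
\[
\kappa'(w)=\begin{cases}
\E y_0^2-1&\text{if }w=\alpha\alpha^*,\\
\E|y|^4-2&\text{if }w=\alpha\alpha^*\alpha\alpha^*,\\
\theta^k&\text{if }w=uu\text{ for a word }u\text{ of length }k,\\
0&\text{otherwise.}
\end{cases}
\]
In particular, $Y,Y^{\sigma_1},\dots,Y^{\sigma_r}$ are almost surely asymptotically infinitesimally free if and only if $\theta=0$.
\end{thm}

The unmarked graphs in the proof are the familiar ones from the $1/N$ correction for Wigner matrices \cite{EM,GM}. Lemma \ref{lem:count} controls the dependence between the permuted copies.

\begin{proof}
By Theorem \ref{thm:unif}, it suffices to find the limit of
\[
\E\Tr Y_w-\E\Tr X_w=N^{-m/2}\sum_{\mathbf i\in[N]^m}\Delta(\mathbf i).
\]
Here $\Delta(\mathbf i)$ is the difference between the expected products of the rescaled entries in the two models. It is bounded, and it vanishes if some label is used by only one step.

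Every other sequence $\mathbf i$ has an \emph{exact pattern}. Its classes are the sets of edges with equal labels, and its marked classes are those with a diagonal label and no edge of colour $0$. By Lemma \ref{lem:count}, exact patterns with $\chi<0$ contribute $o(1)$ almost surely.

By \eqref{eq:chi} and \eqref{eq:tree}, every pattern with $\chi\ge0$ has $c=0$. If $\chi>0$, it is an unmarked tree with all multiplicities equal to $2$, and then $\Delta=0$. The patterns with $\chi=0$ are the following.
\begin{enumerate}
\item Trees with all multiplicities equal to $2$ and one marked edge.
\item Unmarked trees with one edge of multiplicity $4$ and all others of multiplicity $2$.
\item Unmarked graphs with exactly one cycle and all multiplicities equal to $2$.
\end{enumerate}

For each of these, $Z\to1$ almost surely. In types (2) and (3) this holds because $V=m/2$ and there are no constraints. In type (1), a marked edge of colour $t$ has $N-\zeta_t\sim N$ possible positions, and there are $m/2-1$ other vertices.

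A sequence counted by $Z$ may have a different exact pattern. That pattern is obtained by merging classes or adding marks. A merger raises $c$ by one and lowers $d$ by at most one. So the exact pattern has $\chi\le-1$, and such sequences are negligible. Consequently each pattern in the list contributes its own value of $\Delta$ to the limit.

Let $B$ be the set of steps on the marked edge, the fourfold edge or the cycle, respectively. The other edges are traversed once in each direction and give the factor $1$ in both models. The values of $\Delta$ are as follows.
\begin{itemize}
\item In type (1), $w|_B=\alpha\alpha^*$ with $\alpha\ne0$, and $\Delta=\E y_0^2-1$.
\item In type (2), $w|_B=\alpha\alpha^*\alpha\alpha^*$, and $\Delta=\E|y|^4-2$.
\item In type (3), suppose that the cycle is a loop. If $w|_B=00$, then $\Delta=\E y_0^2-1$. For $\alpha\ne0$, we have $\Delta=\theta$ if $w|_B=\alpha\alpha$, and $\Delta=0$ if $w|_B=\alpha\alpha^*$.
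\item In type (3), suppose that the cycle has length $k\ge2$. The net number of traversals is the same on all its edges. If it is zero, then $\Delta=0$. Otherwise the walk goes twice round the cycle, $w|_B=uu$, and $\Delta=\theta^k$, because $\E y^2=\E\bar y^2=\theta$. Every word $u$ of length $k$ can occur except $u=\alpha\alpha^*$, for which the two edges would coincide.
\end{itemize}

Conversely, fix $B$ such that $w|_B$ falls under one of the first three lines of the formula for $\kappa'$. The list then determines the exceptional edge or cycle, and the walk on it. The pattern is completed by choosing, in each gap of $B$, a closed walk on a new rooted tree that traverses each edge twice. By the usual bijection, such walks correspond to the matched non-crossing pairings of the gap. So there are $n_w(B)$ completions.

The limit is therefore $\sum_Bn_w(B)\kappa'(w|_B)$, with $\kappa'$ as stated, and \eqref{eq:mc} identifies the cumulants. If $\theta=0$, all mixed cumulants vanish. If $\theta\ne0$, then $\kappa'(0101)=\theta^2\ne0$.
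\end{proof}

\end{document}
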